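\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ctr}{\tfrac12\mathbf{1}}

\title{Submodular Rank: Optimal Approximation Without a Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A set function has submodular rank at most $r$ if it is a sum of $r$ functions, each submodular for its own product order on $\{0,1\}^n$. We determine how well such functions can be maximized from value queries. If the summands are nonnegative and the orders are unknown, the optimal approximation ratio is $1/2$ for $r=1$ and exactly $2\sqrt3-3\approx0.464$ for every $r\ge2$. One local search algorithm attains the latter ratio for any number of summands, in time independent of that number. If only the sum is required to be nonnegative, the optimal ratio is $2^{1-2^r}$ when the orders are given, and withholding them costs at most a factor $1-O(2^{-r})$. For monotone functions under a cardinality constraint, the optimal ratio is $n^{-(2^r-1)/2}$ up to logarithmic factors, with or without the orders.
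\end{abstract}

\section{Introduction}

Cut, coverage and information objectives are submodular, and their approximability is well understood. Given a value oracle, the best possible ratio for maximizing a nonnegative submodular function is $1/2$ \cite{FMV,BFNS}. For a monotone submodular function under a cardinality constraint, the greedy algorithm gives $1-e^{-1}$ \cite{NWF}. Guarantees beyond submodularity have been obtained in terms of the submodularity ratio and curvature \cite{DK,Bian}, the supermodular degree \cite{FI}, and the distance to a submodular function \cite{HS}.

Sonthalia, Seigal and Mont\'ufar \cite{SSM} introduced a different measure. Submodularity refers to an order on the cube, and reversing some coordinates gives another order. The \emph{submodular rank} of $f$ is the least number of summands needed to write $f$ when each summand may be submodular for a different order. They described the functions of each rank and proposed rank as a scale for optimization guarantees. Their algorithms apply to a restricted variant, the elementary rank, which is small only when fixing a few coordinates makes $f$ submodular. The two ranks can be far apart. For instance, $(\sum_{i\le n/2}x_i)(\sum_{i>n/2}x_i)$ has rank one and elementary rank $n/2+1$.

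This leaves two questions. What does the rank itself guarantee? And how much of that guarantee is available to an algorithm that can evaluate $f$ but sees neither the summands nor their orders? The second question arises already at rank one, because the algorithm of \cite{BFNS} starts from the least and the greatest element of the order.

\paragraph{Main contributions}
\begin{itemize}
\item We give a $(2\sqrt3-3-\epsilon)$-approximation for every sum of nonnegative functions that are each submodular for some order (Theorem~\ref{thm:alg}). The algorithm uses only values of the sum, and neither its ratio nor its running time depends on the number of summands.
\item We prove that $2\sqrt3-3$ is optimal, already for two summands of which one is submodular in the usual sense (Theorem~\ref{thm:hard}). For a single summand with unknown order, we attain the optimal ratio $1/2$ (Theorem~\ref{thm:one}).
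\item For nonnegative functions of rank $r$ whose summands may change sign, we show that the optimal ratio with given orders is $2^{1-2^r}$ (Theorem~\ref{thm:known}). Without the orders, our local search comes within a factor $1-O(2^{-r})$ of this (Theorem~\ref{thm:unknown}).
\item For monotone functions of rank $r$ under a cardinality constraint, we show that the optimal ratio is $n^{-(2^r-1)/2}$ up to logarithmic factors (Theorems~\ref{thm:monalg} and~\ref{thm:monhard}). Thus the constant ratios of \cite{SSM} do not extend from elementary rank to rank.
\end{itemize}
Table~\ref{tab:compare} compares these results with prior work. Our lower bounds count value queries and use no complexity assumption. One constant remains undetermined: for sign-changing summands with unknown orders and small $r\ge2$, our two bounds differ by up to a factor of two.

\section{Submodular Rank}

We identify subsets of $V=[n]$ with vectors in $\{0,1\}^n$ and write $\bar x=\mathbf 1-x$. Let $\Delta_if(x)$ be the value of $f$ with $x_i$ set to $1$ minus its value with $x_i$ set to $0$.

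\begin{defn}[\cite{SSM}]
A sign vector $\tau\in\{\pm1\}^n$ defines the product order in which coordinate $i$ is reversed when $\tau_i=-1$. A function is \emph{$\tau$-submodular} if it is submodular for this order, that is, if $\tau_i\tau_j\Delta_i\Delta_jf\le0$ for all $i\ne j$. The \emph{submodular rank} of $f$ is the least $r$ such that $f=f_1+\dots+f_r$, where $f_k$ is $\tau^{(k)}$-submodular for some $\tau^{(k)}$.
\end{defn}

As with matrices, it is natural to ask that the terms of a nonnegative object be nonnegative.

\begin{defn}
The \emph{nonnegative submodular rank} of $f$ is the least $r$ for which such a decomposition exists with all $f_k\ge0$. We write $\cN$ for the cone of functions whose nonnegative submodular rank is finite.
\end{defn}

\begin{example}
The cone $\cN$ contains all sums of functions of the following kinds.
\begin{enumerate}
\item Nonnegative submodular functions.
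\item Nonnegative functions of two coordinates. These give all weighted Boolean 2-CSPs, including the number of satisfied edges of a signed graph.
\item Nonnegative functions $\phi(w\cdot x+c)$ with $\phi$ concave and $w$ of arbitrary signs. These include clauses of any length.
\end{enumerate}
The function $x_1x_2x_3$ is not in $\cN$, by Lemma~\ref{lem:basic}(c) below.
\end{example}

Given orders $\tau^{(1)},\dots,\tau^{(r)}$, the \emph{signature} of $i\in V$ is $(\tau^{(1)}_i,\dots,\tau^{(r)}_i)$. The coordinates with a given signature form a \emph{class}, and two classes with opposite signatures form a \emph{block}. There are $2^r$ classes and $2^{r-1}$ blocks, some possibly empty. We say that $f$ has a property \emph{in} a set of coordinates if it has that property whenever the other coordinates are fixed.

\begin{theorem}[{\cite[Section~3.1]{SSM}}]\label{thm:blocks}
A function is a sum of $\tau^{(k)}$-submodular functions, $k=1,\dots,r$, if and only if it satisfies the second-difference inequalities common to these $r$ cones. Equivalently, it is $\tau^{(1)}$-submodular in each block. In particular, such a function is submodular in each class.
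\end{theorem}

Functions that are submodular in each of two groups of variables also appear in \cite{SGB}.

The \emph{multilinear extension} of $f$ is $F(p)=\E f(x)$, where the $x_i$ are independent with means $p_i$. The following facts are standard; see \cite{FMV}.

\begin{lemma}\label{lem:basic}
Let $f$ be submodular.
\begin{enumerate}
\item[(a)] If $q\ge p$ or $q\le p$, then $F(q)\le F(p)+\langle\nabla F(p),q-p\rangle$.
\item[(b)] Suppose $p$ is constant on each part of a partition of $V$. Then $F(p)\ge\E f(R)$, where $R$ contains each whole part independently, with the probability given by $p$.
\item[(c)] If $f\ge0$, then $F(\ctr)\ge\frac14\max f$. The same holds for every $f\in\cN$.
\end{enumerate}
\end{lemma}

\begin{proof}
All second partial derivatives of $F$ are nonpositive, so $F$ is concave along nonnegative directions. This gives (a). Applying it to one part at a time gives (b). For any $o$, part (b) with the partition $\{o,\bar o\}$ gives $F(\ctr)\ge f(o)/4$. This inequality is linear in $f$ and unaffected by reversing coordinates, so it extends to $\cN$.
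\end{proof}

Algorithms access $f$ through a value oracle, and $\OPT$ denotes the optimal value. A ratio $\alpha$ is \emph{attainable} if for every $\epsilon>0$ some randomized algorithm returns $x$ with $\E f(x)\ge(\alpha-\epsilon)\OPT$ in time polynomial in $n$ and $1/\epsilon$. We use two known results.

\begin{theorem}[Buchbinder, Feldman, Naor and Schwartz \cite{BFNS}]\label{thm:DG}
For a submodular function $h$, the randomized \textsc{Double Greedy} algorithm makes $O(n)$ queries and returns $x$ with
\[
4\,\E h(x)\ge2\max h+h(\emptyset)+h(V).
\]
\end{theorem}

This is the inequality that their proof yields before the last two terms are dropped. Both it and the algorithm are unaffected by adding a constant to $h$, so $h$ need not be nonnegative.

\begin{theorem}[Feige, Mirrokni and Vondr\'ak \cite{FMV}]\label{thm:FMV}
For each $\epsilon>0$, a ratio of $\frac12+\epsilon$ for nonnegative submodular functions requires $e^{\Omega(n)}$ queries.
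\end{theorem}

\section{Sums of Nonnegative Functions}

Some earlier algorithms for submodular maximization make no use of the order. A random set gives $1/4$, smooth local search gives $2/5$ \cite{FMV}, and simulated annealing gives $0.41$ \cite{OGV}. To our knowledge, $0.41$ was the best ratio proved for such an algorithm, even for ordinary submodular functions.

We take from \cite{FMV} the idea of returning a noisy copy of a local optimum, and from \cite{OGV} the idea of a differential inequality in the noise rate. The search is non-oblivious in the sense of \cite{Alimonti,KMSV,FW}: it follows an auxiliary potential. Our potential combines a range of noise rates. Its weight has a pole at rate $1/2$ and is negative beyond that point.

\subsection{Local Search Over Noise Rates}

For $y\in\{0,1\}^n$ and $s\in[0,1]$, put
\[
p_y(s)=(1-s)y+s\bar y,\qquad G_y(s)=F(p_y(s)),\qquad d_i(y,s)=(1-2y_i)\,\partial_iF(p_y(s)).
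\]
Thus $G_y(s)$ is the expected value of $f$ after each bit of $y$ is flipped independently with probability $s$. Write $y^i$ for $y$ with bit $i$ flipped, and $y\triangle o$ for the set of coordinates where $y$ and $o$ differ. By multilinearity,
\begin{equation}\label{eq:flip}
G_y'(s)=\sum_id_i(y,s),\qquad G_{y^i}(s)-G_y(s)=(1-2s)\,d_i(y,s).
\end{equation}
For $o\in\{0,1\}^n$ and $p=p_y(s)$ we have $o-p=(o-y)-s(\bar y-y)$, and therefore
\begin{equation}\label{eq:direction}
\langle\nabla F(p),o-p\rangle=\sum_{i\in y\triangle o}d_i(y,s)-sG_y'(s).
\end{equation}

\begin{defn}
Fix $D\ge2$ and $0<\sigma<\frac12$. The \emph{gain} of coordinate $i$ and the \emph{potential} are
\[
g_i(y)=\sigma^D\int_\sigma^1\frac{d_i(y,s)}{s^{D+1}}\,ds,\qquad
\Psi(y)=\sigma^D\int_\sigma^1\frac{G_y(s)-F(\ctr)}{(1-2s)\,s^{D+1}}\,ds.
\]
\end{defn}

The second integrand is bounded because $G_y(\frac12)=F(\ctr)$. By \eqref{eq:flip}, we have $\Psi(y^i)-\Psi(y)=g_i(y)$.

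\begin{algorithm}[H]
\caption{\textsc{Noise Search}}
\begin{algorithmic}[1]
\Function{Noise Search}{$f,D,\sigma,\epsilon$}
\State $M\gets$ the largest value of $f$ on $\lceil2^{D+1}\log(2/\epsilon)\rceil$ uniformly random sets
\State $\eta\gets\epsilon M/(3n)$, \quad $y\gets\emptyset$
\For{at most $\lceil6\cdot2^Dn^2/\epsilon\rceil$ rounds}
\State estimate $g_1(y),\dots,g_n(y)$ by sampling
\State \textbf{if} the estimate of some $g_i(y)$ exceeds $2\eta$ \textbf{then} $y\gets y^i$ \textbf{else} leave the loop
\EndFor
\State \Return $y$ with each bit flipped independently with probability $\sigma$
\EndFunction
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:search}
Let $f\ge0$ satisfy $F(\ctr)\ge2^{-D}\OPT$. Then \textsc{Noise Search} can be run in time polynomial in $n$, $1/\epsilon$ and $2^D$ so that, with probability at least $1-\epsilon$, the final $y$ has $g_i(y)\le\epsilon\OPT/n$ for all $i$.
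\end{lemma}

\begin{proof}
Assume $\OPT>0$. A random set has value at least $2^{-D-1}\OPT$ with probability at least $2^{-D-1}$. So $2^{-D-1}\OPT\le M\le\OPT$ with probability at least $1-\epsilon/2$.

Each $g_i(y)$ is the mean of a random variable that is bounded by $\OPT$ in absolute value and can be sampled with two queries. By Hoeffding's inequality, polynomially many samples make every estimate accurate to within $\eta$, with probability at least $1-\epsilon/2$.

Each flip then raises $\Psi$ by at least $\eta$. Since $|G_y'|\le n\OPT$, we have $|\Psi|\le n\OPT/(2D)$. Hence the number of flips is less than $n\OPT/\eta\le6\cdot2^Dn^2/\epsilon$. The loop therefore ends in a round without a flip, and in that round every gain is at most $3\eta$.
\end{proof}

The next proposition is the main step.

\begin{prop}\label{prop:key}
Let $D=2$ and $\sigma=2-\sqrt3$. For all $f\in\cN$ and $y,o\in\{0,1\}^n$,
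\[
G_y(\sigma)+\sum_{i\in y\triangle o}g_i(y)\ \ge\ (2\sqrt3-3)\,f(o).
\]
\end{prop}

\begin{proof}
Both sides are linear in $f$. Both are unchanged when a coordinate is reversed simultaneously in $f$, $y$ and $o$. So we may assume that $f$ is nonnegative and submodular. Write $G=G_y$ and $p=p_y(s)$, and put
\[
A=\tfrac12\big(f(o\wedge y)+f(o\vee y)\big).
\]
Submodularity and nonnegativity give
\begin{equation}\label{eq:three}
f(o\wedge y)+f(o\wedge\bar y)\ge f(o),\qquad
f(o\vee y)+f(o\vee\bar y)\ge f(o),\qquad
f(\bar y)+f(o\vee y)\ge f(o\wedge\bar y).
\end{equation}
Adding the first and the third inequality, we get
\begin{equation}\label{eq:start}
G(1)=f(\bar y)\ge f(o)-2A.
\end{equation}

The coordinatewise minimum $p\wedge o$ equals $1-s$ on $o\wedge y$, equals $s$ on $o\wedge\bar y$, and vanishes elsewhere. By Lemma~\ref{lem:basic}(b) and the first inequality in \eqref{eq:three},
\[
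F(p\wedge o)\ge(1-s)^2f(o\wedge y)+s^2f(o\wedge\bar y)+s(1-s)f(o)\ge sf(o)+(1-2s)f(o\wedge y).
\]
In the same way, the second inequality in \eqref{eq:three} gives $F(p\vee o)\ge sf(o)+(1-2s)f(o\vee y)$. Now bound $F(p\wedge o)$ and $F(p\vee o)$ from above by Lemma~\ref{lem:basic}(a). The two displacements from $p$ sum to $o-p$, so \eqref{eq:direction} yields
\[
2G(s)-sG'(s)+\sum_{i\in y\triangle o}d_i(y,s)\ \ge\ 2A+2s\big(f(o)-2A\big)\qquad(0\le s\le1).
\]
Multiply by $\sigma^2s^{-3}$ and integrate over $[\sigma,1]$. Since $s^{-3}(2G-sG')=-(G/s^2)'$, we obtain
\[
G(\sigma)+\sum_{i\in y\triangle o}g_i(y)\ \ge\ \sigma^2G(1)+(1-\sigma^2)A+2(\sigma-\sigma^2)\big(f(o)-2A\big).
\]
By \eqref{eq:start}, the right side is at least $(2\sigma-\sigma^2)f(o)+(1-4\sigma+\sigma^2)A$. At $\sigma=2-\sqrt3$, the coefficient of $A$ is zero and the coefficient of $f(o)$ is $2\sqrt3-3$.
\end{proof}

\begin{theorem}[Guarantee for \textsc{Noise Search}]\label{thm:alg}
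The ratio $2\sqrt3-3$ is attainable on all of $\cN$, with no information about the summands, their orders or their number.
\end{theorem}

\begin{proof}
Run \textsc{Noise Search} with $D=2$ and $\sigma=2-\sqrt3$. Lemma~\ref{lem:search} applies, by Lemma~\ref{lem:basic}(c). Given the final $y$, the expected value of the output is $G_y(\sigma)$. By Proposition~\ref{prop:key} with $o$ optimal, this is at least $(2\sqrt3-3-\epsilon)\OPT$ with probability at least $1-\epsilon$.
\end{proof}

\subsection{A Matching Lower Bound}

We use the symmetry gap method of \cite{FMV,Vondrak}. The first lemma is a form of Vondr\'ak's smoothing argument in which symmetry is replaced by agreement to first order.

\begin{lemma}[Gluing]\label{lem:glue}
Let $T$ and $P$ be polynomials on $\R^d$ whose values and gradients agree on a linear subspace $L$, and let $\eta>0$. There are $\delta>0$ and a smooth function $H$ on $[0,1]^d$ such that:
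\begin{enumerate}
\item[(a)] $|H-P|\le\eta$ everywhere, and $H=T$ within distance $\delta$ of $L$;
\item[(b)] if $\partial_k\partial_lT$ and $\partial_k\partial_lP$ are both positive, or both negative, throughout $[0,1]^d$, then so is $\partial_k\partial_lH$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\rho$ be the distance to $L$ and let $R=P-T$. On the cube, $R=O(\rho^2)$ and $\nabla R=O(\rho)$. Fix a smooth $\chi\colon\R\to[0,1]$ that is $0$ on $(-\infty,-2]$ and $1$ on $[-1,\infty)$. For large $N$, put $\lambda=\chi(N^{-1}\log\rho)$, with $\lambda=0$ on $L$, and put $H=T+\lambda R$.

Then $H=T$ for $\rho\le e^{-2N}$, and $H-P=O(e^{-2N})$. Moreover, $\nabla\lambda=O(N^{-1}\rho^{-1})$ and $\nabla^2\lambda=O(N^{-1}\rho^{-2})$. Hence
\[
\nabla^2H=(1-\lambda)\nabla^2T+\lambda\nabla^2P+O(N^{-1}).
\]
By compactness of the cube, (b) holds for large $N$.
\end{proof}

Split $V$ into a fixed number of known \emph{cells}. Split each cell uniformly at random into \emph{parts} whose sizes are fixed positive fractions of $n$, with $d$ parts in total. Let $\xi(S)\in[0,1]^d$ record the fraction of each part that lies in $S$. Let $L$ be the subspace of vectors that are constant on each cell.

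If $f=H\circ\xi$ and $i\neq j$ lie in parts $k$ and $l$, possibly equal, then $\Delta_i\Delta_jf$ is a positive multiple of an average of $\partial_k\partial_lH$. So $f$ inherits the signs of the Hessian of $H$.

\begin{lemma}[Hiding]\label{lem:hide}
Fix $\delta>0$. Suppose a set function $g$, independent of the random parts, satisfies $f(S)=g(S)$ whenever $\xi(S)$ is within distance $\delta$ of $L$. Then there is $\gamma>0$ such that any algorithm making at most $e^{\gamma n}$ queries to $f$ returns a set of value at most $\max g$ with probability $1-o(1)$.
\end{lemma}

\begin{proof}
For fixed $S$, Hoeffding's bound for sampling without replacement \cite{Hoeffding} shows that $\xi(S)$ is within $\delta$ of $L$ except with probability $e^{-\Omega(n)}$. Fix the algorithm's random choices and run it on $g$. By a union bound, with probability $1-o(1)$ the functions $f$ and $g$ agree on all of its queries and on its output. In that event the run on $f$ is identical.
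\end{proof}

\begin{theorem}[Lower bound for two summands]\label{thm:hard}
For each $\epsilon>0$, a ratio of $2\sqrt3-3+\epsilon$ requires $e^{\Omega(n)}$ queries on functions $f=f_1+f_2$, where $f_1\ge0$ is $\tau$-submodular for an unknown $\tau$ and $f_2\ge0$ is submodular. Hence $2\sqrt3-3$ is the optimal ratio for nonnegative submodular rank at most $r$, for every $r\ge2$.
\end{theorem}

\begin{proof}
We use a single cell with four parts, whose fractions we call $a,b,u,v$. So $L$ is the diagonal $a=b=u=v$. Put $t=(\sqrt3-1)/2$ and $c=1+t$, so that $1/c=2t$. Define
\begin{align*}
P_1&=\tfrac12\big[a(1-u)+b(1-v)\big]+\tfrac t2\big[u(1-a)+v(1-b)\big]+uv+t(1-u)(1-v),\\
P_2&=\tfrac12\big[a(1-v)+b(1-u)\big]+\tfrac t2\big[v(1-a)+u(1-b)\big].
\end{align*}
Both are nonnegative on $[0,1]^4$, and their sum at $(1,1,0,0)$ is $2+t$.

Let $\tau^{(1)}=(+,-,+,-)$ and $\tau^{(2)}=(+,+,+,+)$, in the order $(a,b,u,v)$. Call a function $H$ \emph{$k$-admissible} if $\tau^{(k)}_i\tau^{(k)}_j\partial_i\partial_jH\le0$ for all $i,j$, including $i=j$. Call it \emph{strictly} $k$-admissible if all of these inequalities are strict. By inspection, $P_k$ is $k$-admissible.

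\emph{The functions near the diagonal.} Let
\begin{align*}
T_1&=t+\tfrac12(a+b)-\tfrac t2(u+v)+\tfrac c2uv-\tfrac c4(a^2+b^2),\\
T_2&=\tfrac12(a+b)+\tfrac t2(u+v)-\tfrac c2(ab+uv).
\end{align*}
Expanding, we find
\[
R_1:=P_1-T_1=\tfrac c4\big(a^2+b^2+2uv-2au-2bv\big),\qquad
R_2:=P_2-T_2=\tfrac c2(a-u)(b-v).
\]
Both $R_k$ vanish on $L$, together with their gradients. Also,
\[
T_1+T_2=\Gamma\big(\tfrac{a+b}2\big),\qquad\text{where}\quad\Gamma(z)=t+2z-cz^2\le t+\tfrac1c=3t.
\]

\emph{Making the parts indistinguishable.} For a small rational $\mu>0$, give the parts $a,b$ size $(1-\mu)n/2$ and the parts $u,v$ size $\mu n/2$. Put $a'=(1-\mu)a+\mu u$ and $b'=(1-\mu)b+\mu v$. At $\xi(S)$ we then have $(a'+b')/2=|S|/n$. Define
\[
T_1^\mu=T_1(a',b',u,v)+\mu(a'+b')^2,\qquad T_2^\mu=T_2(a',b',u,v)-\mu(a'+b')^2.
\]
Their sum at $\xi(S)$ is $\Gamma(|S|/n)$. Their quadratic parts are
\[
(\mu-\tfrac c4)(a'^2+b'^2)+2\mu a'b'+\tfrac c2uv
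\qquad\text{and}\qquad
-\mu(a'+b')^2-\tfrac c2(a'b'+uv).
\]
So for $0<\mu<\frac14$, the function $T_k^\mu$ is strictly $k$-admissible in the variables $a,b,u,v$.

Fix a small $\eta>0$ and put
\[
P_k^\mu=T_k^\mu+(1-\eta)R_k=(1-\eta)P_k+\big[T_k^\mu-(1-\eta)T_k\big].
\]
For small $\mu$, the term in square brackets is strictly $k$-admissible. Indeed, where the Hessian of $T_k$ has a zero entry, the bracket has the same entry as $T_k^\mu$. Every other entry of the Hessian of $T_k$ has the required strict sign, and the entry of the bracket tends to $\eta$ times it as $\mu\to0$. We may therefore fix $\mu\le\eta$ such that each $P_k^\mu$ is strictly $k$-admissible.

\emph{The instance.} Apply Lemma~\ref{lem:glue} to $T_k^\mu$ and $P_k^\mu$. This gives a $k$-admissible $H_k$ that equals $T_k^\mu$ near $L$ and satisfies $|H_k-P_k|\le C\eta$ for an absolute constant $C$. Let $f_k=H_k\circ\xi+C\eta$. Both $f_k$ are nonnegative. The function $f_2$ is submodular, and $f_1$ is submodular after the coordinates in the parts $b$ and $v$ are reversed.

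For $f=f_1+f_2$ we have $\OPT\ge2+t$. Lemma~\ref{lem:hide} applies with $g(S)=\Gamma(|S|/n)+2C\eta\le3t+2C\eta$. Since $3t/(2+t)=2\sqrt3-3$, a small enough $\eta$ proves the first claim. The second claim follows from the first and Theorem~\ref{thm:alg}.
\end{proof}

\subsection{Rank One With an Unknown Order}

The second summand in Theorem~\ref{thm:hard} is necessary. For a function of rank one, any nonzero value of $\Delta_i\Delta_jf$ reveals $\tau_i\tau_j$. An algorithm may never encounter such a value, even when one exists. We show that it can always find either a good solution or a new relative sign.

\begin{theorem}[Rank one]\label{thm:one}
For nonnegative functions that are $\tau$-submodular for an unknown $\tau$, the ratio $\frac12$ is attainable and optimal.
\end{theorem}

\begin{proof}
Optimality is Theorem~\ref{thm:FMV}. The algorithm maintains a partition of $V$ into \emph{components} and a vector $y$ such that $\tau_i(1-2y_i)$ is constant on each component. In other words, for each component $C$, the restriction $y_C$ is the least or the greatest element of $\{0,1\}^C$ in the hidden order. Initially the components are singletons and $y$ is arbitrary. For $w\in\{y,\bar y\}$, define
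\[
f_w(x)=f(w)+\sum_C\big[f(x_C,w_{V\setminus C})-f(w)\big],\qquad h=f_y+f_{\bar y}.
\]
Each term depends on a single component, and total reversal preserves submodularity. So $h$ is submodular for the known order with least element $y$.

In each round, run \textsc{Double Greedy} on $h$ independently $O(\frac n\epsilon\log\frac n\epsilon)$ times, and let $x$ be the output with the largest value of $h$. Test the six equalities
\begin{equation}\label{eq:test}
f_w(z)=f(z),\qquad w\in\{y,\bar y\},\quad z\in\{y,\bar y,x\}.
\end{equation}
If all of them hold, return $x$.

\emph{A failed test merges two components.} Suppose $f_w(z)\ne f(z)$. Walk from $w$ to $z$ one coordinate at a time. At some coordinate $i$, the increments of $f$ and $f_w$ differ. Up to a common sign, these increments are values of $\Delta_if$ at two points that agree on the component of $i$. Walking between those two points, we find $j$ in another component and a point at which $\Delta_i\Delta_jf\ne0$. The sign of this value is $-\tau_i\tau_j$. Merge the two components, complementing $y$ on one of them if needed to keep the invariant. There are thus at most $n$ rounds.

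\emph{Passed tests certify the ratio.} Let $o$ be optimal, and let $\wedge,\vee$ refer to the hidden order. For a submodular function, the effects of adding disjoint sets are subadditive, and so are the effects of removing disjoint sets. Hence $f(w\vee o)\le f_w(w\vee o)$ and $f(w\wedge o)\le f_w(w\wedge o)$. On each component, one of $w\vee o$ and $w\wedge o$ equals $w$ and the other equals $o$. Therefore
\[
f(w\vee o)+f(w\wedge o)\le f(w)+f_w(o).
\]
Sum over $w\in\{y,\bar y\}$ and use the first two inequalities in \eqref{eq:three}. This gives
\[
2\OPT\le f(y)+f(\bar y)+h(o).
\]
If \eqref{eq:test} holds for $z=y$ and $z=\bar y$, then $h(y)=2f(y)$ and $h(\bar y)=2f(\bar y)$. By Theorem~\ref{thm:DG}, each run of \textsc{Double Greedy} then has expected $h$-value at least
\[
\tfrac12\big(h(o)+f(y)+f(\bar y)\big)\ge\OPT.
\]
Since $h\le2(n+1)\OPT$, each run reaches $(1-\epsilon)\OPT$ with probability at least $\epsilon/(2n+2)$. So with probability at least $1-\epsilon$, we have $h(x)\ge(1-\epsilon)\OPT$ in every such round. In the last round, \eqref{eq:test} gives $f(x)=h(x)/2$.
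\end{proof}

\section{Functions of Bounded Submodular Rank}

We now require only that $f$ itself be nonnegative. Its summands may be large and cancel each other, and the optimal ratio then depends on the rank. In this section $r$ is fixed, $K=2^{r-1}$ is the number of blocks, and $D=2^r$ is the number of classes.

\subsection{Known Orders}

\begin{theorem}[Optimal ratio at rank $r$]\label{thm:known}
Let $f\ge0$ have a decomposition with $r$ given orders. The ratio $2^{1-2^r}$ can be achieved with $O(n)$ queries. For each $\epsilon>0$, the ratio $2^{1-2^r}+\epsilon$ requires $e^{\Omega(n)}$ queries.
\end{theorem}

\begin{proof}
Let $B$ be a block. Choose the coordinates $z$ outside $B$ uniformly at random, and run \textsc{Double Greedy} on $f(\cdot,z)$ in the order $\tau^{(1)}$. Let $o$ be optimal. Applying Lemma~\ref{lem:basic}(c) to the other $K-1$ blocks in turn gives $\E f(o_B,z)\ge4^{1-K}\OPT$. The ratio is thus at least $\frac12\cdot4^{1-K}=2^{1-2^r}$.

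For the lower bound, take $K$ cells of equal size. Split cell $k$ into two halves with fractions $a_k,b_k$, and put $z_k=(a_k+b_k)/2$. Let
\[
P=\prod_ka_k(1-b_k)+\prod_kb_k(1-a_k),\qquad T=2\prod_kz_k(1-z_k).
\]
These agree on $L=\{a_k=b_k\text{ for all }k\}$. On $L$, their derivatives in $a_k$ and in $b_k$ all equal $(1-2z_k)\prod_{l\ne k}z_l(1-z_l)$. Their second derivatives within a cell are nonpositive, and become negative after we add $\eta\sum_kz_k(1-z_k)$ to both functions.

Let $H$ be obtained from the two modified functions by Lemma~\ref{lem:glue}, and put $f=H\circ\xi+\eta$. Then $f\ge0$, we have $\OPT\ge1$, and $f$ is submodular in each cell. Give the cells the $K$ distinct signatures that begin with $+1$. By Theorem~\ref{thm:blocks}, $f$ has a decomposition with these $r$ orders, and the orders do not depend on the random halves. Each $z_k$ is also independent of the halves. So Lemma~\ref{lem:hide} applies with $\max g\le2\cdot4^{-K}+(K+1)\eta$, and we let $\eta$ be small.
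\end{proof}

\subsection{Unknown Orders}

Applying Lemma~\ref{lem:basic}(c) to all $K$ blocks gives $F(\ctr)\ge2^{-D}\OPT$. A random set thus achieves half of the optimal ratio. As the rank grows, \textsc{Noise Search} recovers almost all of the missing factor.

\begin{theorem}[Rank $r$ without the orders]\label{thm:unknown}
For nonnegative functions of submodular rank at most $r$, where $r\ge2$, the ratio $\max\{\frac12,1-\kappa\}\cdot2^{1-2^r}$ is attainable without knowledge of the orders. Here
\[
\kappa=\frac{4(D-1)}{D(D-2)}+\frac{D+3}4\Big(\frac45\Big)^D=O(2^{-r}).
\]
\end{theorem}

\begin{proof}
We may assume $\kappa<\frac12$. Run \textsc{Noise Search} with $D=2^r$ and $\sigma=(D-1)/(2D)$. By Lemma~\ref{lem:search}, it suffices to prove that for all $y$ and $o$,
\begin{equation}\label{eq:goal}
G_y(\sigma)+\sum_{i\in y\triangle o}g_i(y)\ \ge\ (1-\kappa)\,2^{1-D}f(o).
\end{equation}
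Reversing coordinates preserves the rank, so we may assume $o=\mathbf 1$.

Let $Q_k(s)$ be the value of $F$ at $p_y(s)$ after all coordinates in class $k$ are set to $1$. Apply Lemma~\ref{lem:basic}(a) in each class, sum over the classes, and use \eqref{eq:direction}:
\[
D\,G_y(s)-sG_y'(s)+\sum_{i\in y\triangle o}d_i(y,s)\ \ge\ \sum_{k=1}^DQ_k(s).
\]
Multiply by $\sigma^Ds^{-D-1}$, integrate over $[\sigma,1]$, and use $G_y(1)\ge0$ and $Q_k\ge0$. This shows that the left side of \eqref{eq:goal} is at least
\begin{equation}\label{eq:avg}
\frac1D\sum_{k=1}^D\E\big[Q_k(s)\,1_{s\le5/8}\big],
\end{equation}
where $s$ has density $D\sigma^Ds^{-D-1}$ on $[\sigma,\infty)$. Put $t=1-2s$. Direct computation gives
\begin{equation}\label{eq:moments}
t\le\tfrac1D\le\tfrac14,\qquad\E t=0,\qquad\E t^2=\frac1{D(D-2)},\qquad\Pr\big(t<-\tfrac14\big)\le\big(\tfrac45\big)^D.
\end{equation}

We next bound $Q_k$ from below. Fix a class $j$. Let $O$, $Y$ and $\bar Y$ be the operators that restrict a function by setting this class to $\mathbf 1$, $y$ and $\bar y$, respectively. Let $E$ average over this class according to $p_y(s)$. On nonnegative functions that are submodular in class $j$, we have $Y+\bar Y\ge O$. On such functions, Lemma~\ref{lem:basic}(b) gives
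\begin{align*}
E&\ge(1-s)^2Y+s^2\bar Y+s(1-s)O\\
&=\tfrac14\big[(Y+\bar Y+O)+2t(Y-\bar Y)+t^2(Y+\bar Y-O)\big]\\
&\ge\tfrac12\big[(1+2t)\,U_++(1-2t)\,U_-\big],
\end{align*}
where $U_+=\frac14(O+2Y)$ and $U_-=\frac14(O+2\bar Y)$. We also have $U_++U_-\ge O$.

Nonnegative combinations of restrictions preserve pointwise inequalities, nonnegativity, and submodularity in the other classes. For $|t|\le\frac14$ we may therefore apply these two inequalities to the classes $j\ne k$ one after another. The result is
\[
Q_k(s)\ge2^{1-D}\sum_{e\in\{\pm1\}^{D-1}}c_e\prod_j(1+2te_j),
\]
where the numbers $c_e\ge0$ do not depend on $s$ and satisfy $\sum_ec_e\ge f(o)$.

We have $z\ge1+\log z$ for $z>0$, and $\log(1+a)\ge a-a^2$ for $|a|\le\frac12$. So for $|t|\le\frac14$,
\[
\prod_j(1+2te_j)\ \ge\ \ell_e(t):=1+2t\sum_je_j-4(D-1)t^2.
\]
For every real $t$ we have $\ell_e(t)\le(D+3)/4$. Hence \eqref{eq:moments} gives $\E[\ell_e(t)\,1_{t\ge-1/4}]\ge1-\kappa$. Substituting into \eqref{eq:avg} proves \eqref{eq:goal}.
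\end{proof}

\begin{remark}[Unknown rank]
The rank need not be supplied. Run the algorithms of Theorems~\ref{thm:alg} and~\ref{thm:one}, run that of Theorem~\ref{thm:unknown} for every $r\ge2$ with $2^{2^r}\le n$, and return the best output. This takes polynomial time and achieves all of these guarantees at once.
\end{remark}

\section{Maximization of Monotone Functions}

Finally we consider the problem $\max\{f(S):|S|\le m\}$ for monotone $f\ge0$. For bounded elementary rank, \cite{SSM} obtains constant ratios. For bounded rank, the optimal ratio is a power of $n$. As before, $r$ is fixed and $D=2^r$.

\begin{theorem}[Guarantee for monotone functions]\label{thm:monalg}
For monotone nonnegative functions of submodular rank at most $r$, a deterministic algorithm achieves the ratio $(1-e^{-1/2})(5Dn)^{-(D-1)/2}$ in time $n^{O(D)}$, without knowledge of the orders.
\end{theorem}

\begin{proof}
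If $m<2D$, use exhaustive search. Otherwise, partition $V$ into at most $5Dn/m$ pieces of size at most $\lfloor m/(2D)\rfloor$. For every union $C$ of at most $D-1$ pieces, start from $C$ and take $\lceil m/2\rceil$ greedy steps. Each resulting set is feasible. Return the best one.

An optimal set $o$ meets at most $q=\min\{m,5Dn/m\}\le\sqrt{5Dn}$ pieces. A nonnegative submodular function is subadditive. So within one class, we can discard the elements of $o$ outside a single well-chosen piece and lose at most a factor $q$. Do this for the classes $2,\dots,D$ in turn. By monotonicity, one of the starting sets $C$ satisfies $f(C\cup o_1)\ge q^{1-D}\OPT$, where $o_1$ is the part of $o$ in class $1$.

For every $S\supseteq C$, monotonicity and submodularity in class $1$ give
\[
f(C\cup o_1)-f(S)\le f(S\cup o_1)-f(S)\le m\max_i\big(f(S\cup\{i\})-f(S)\big).
\]
As in \cite{NWF}, each greedy step closes at least a $1/m$ fraction of the gap to $f(C\cup o_1)$. The claim follows.
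\end{proof}

The lower bound hides small random sets, as in \cite{GHIM,SF}. We plant a product of $D$ overlaps and cancel it on all sets that an algorithm is likely to query.

\begin{theorem}[Lower bound for monotone functions]\label{thm:monhard}
Any algorithm making polynomially many queries has ratio $O\big(n^{-(D-1)/2}\log^{2D-1}n\big)$ on monotone functions of submodular rank at most $r$ with $f(\emptyset)=0$. This holds even if the orders are given.
\end{theorem}

\begin{proof}
Let $V$ consist of sets $V_1,\dots,V_D$ of size $k^2$, with $k\ge4$, and let $m=Dk$. Choose uniformly random subsets $A_j\subset V_j$ of size $k$. Put $\lambda=\log^2n$, $\beta=4/k$ and $\theta(s)=\lambda+\beta s$. Define $\psi$ on $[0,k^2]$ by
\[
\psi(0)=0,\qquad\psi'(s)=3+3\log\big(\theta(k^2)/\theta(s)\big).
\]
Fix a smooth, concave, nondecreasing $\omega\colon[0,\infty)\to[0,1]$ with $\omega(z)=z$ on $[0,\frac12]$, with $\omega$ constant on $[1,\infty)$, and with $|\omega''|\le3$. For $S\subseteq V$, put
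\[
s_j=|S\cap V_j|,\quad a_j=|S\cap A_j|,\quad\theta_j=\theta(s_j),\quad h_j=\theta_j\,\omega(a_j/\theta_j),\quad e_j=\psi(s_j)+h_j-a_j,
\]
and define
\[
f(S)=\prod_ja_j-\prod_jh_j+\sum_je_j\prod_{l\ne j}\theta_l.
\]

\emph{One set $V_j$.} Adding an element of $V_j$ changes $(a_j,\theta_j)$ by $(\zeta,\beta)$, where $\zeta\in\{0,1\}$. Both partial derivatives of $h(a,\theta)=\theta\,\omega(a/\theta)$ lie in $[0,1]$. Hence
\begin{equation}\label{eq:incr}
0\le h_j\le\min\{a_j,\theta_j\},\qquad0\le\Delta h_j\le\zeta+\beta,\qquad\Delta e_j\ge2+\Delta h_j,\qquad e_j\ge0.
\end{equation}
With $z=a/\theta$, the second derivative of $h$ in the directions $(\zeta,\beta)$ and $(\zeta',\beta)$ is
\[
\theta^{-1}\omega''(z)(\zeta-z\beta)(\zeta'-z\beta).
\]
It vanishes for $z\ge1$ and is always at most $3\beta/\theta=-\psi''$. So $\psi(s_j)$ and $\psi(s_j)+h_j$ are both submodular.

\emph{Monotonicity and rank.} Write $\Theta=\prod_{l>1}\theta_l$ and $\Pi=\prod_{l>1}h_l$, so that $0\le\Pi\le\Theta$. As a function of $S\cap V_1$, the function $f$ is modular plus
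\[
\Pi\,\psi(s_1)+(\Theta-\Pi)\big(\psi(s_1)+h_1\big).
\]
Thus $f$ is submodular in $V_1$. By \eqref{eq:incr}, adding an element of $V_1$ changes $f$ by at least $\Theta\,\Delta e_1-\Pi\,\Delta h_1\ge0$. For $i\in V_1$ and $i'\in V_2$, \eqref{eq:incr} gives $\Delta h_1\Delta h_2\le\zeta\zeta'+3\beta$, and so
\[
\Delta_i\Delta_{i'}f\ge(\zeta\zeta'-\Delta h_1\Delta h_2)\prod_{l>2}h_l+4\beta\prod_{l>2}\theta_l\ge0.
\]
By symmetry, $f$ is monotone, it is submodular in each $V_j$, and its second differences across different $V_j$ are nonnegative. Also $f(\emptyset)=0$. Give the sets $V_j$ the $2^r$ distinct signatures. By Theorem~\ref{thm:blocks}, $f$ has rank at most $r$, with orders that do not depend on the $A_j$.

\emph{Indistinguishability.} For fixed $S$, the overlap $a_j$ is hypergeometric with mean $s_j/k$. So $\E\exp(a_j)\le\exp(2s_j/k)$ by \cite{Hoeffding}, and $\Pr(a_j>\theta_j/2)\le\exp(-\lambda/2)$. If $a_j\le\theta_j/2$ for all $j$, then $h_j=a_j$ and
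\[
f(S)=\sum_j\psi(s_j)\prod_{l\ne j}\theta_l.
\]
This does not depend on the $A_j$, and it is $O(k\lambda^{D-1}\log n)$ when $|S|\le m$. By the argument of Lemma~\ref{lem:hide}, the algorithm's output has at most this value, except with probability smaller than any power of $1/n$. On the other hand, $f(A_1\cup\dots\cup A_D)\ge k^D-(\lambda+4)^D$. Since $n=Dk^2$, the claim follows.
\end{proof}

\begin{table}[ht]
\caption{Approximation ratios with polynomially many value queries, omitting additive $\epsilon$ terms. Problems are unconstrained unless a cardinality constraint is listed. The notation $\tilde\Theta$ hides logarithmic factors and constants depending on $r$.}
\label{tab:compare}
\centering\small
\setlength{\tabcolsep}{4pt}
\begin{tabular}{llllll}
\toprule
&Nonnegative functions&Orders&Ratio&Optimal&Ref.\\
\midrule
Prior work&Rank one&known&$1/2$&yes&\cite{BFNS,FMV}\\
&Rank one&unknown&$0.41$&no&\cite{OGV}\\
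&Monotone, low elementary rank, $|S|\le m$&unknown&$1-e^{-1}$&&\cite{SSM}\\
\midrule
This work&Rank one&unknown&$1/2$&yes&Thm~\ref{thm:one}\\
&Nonnegative rank $r\ge2$&unknown&$2\sqrt3-3$&yes&Thms~\ref{thm:alg}, \ref{thm:hard}\\
&Rank $r$&known&$2^{1-2^r}$&yes&Thm~\ref{thm:known}\\
&Rank $r$&unknown&$(1-O(2^{-r}))2^{1-2^r}$&as $r\to\infty$&Thm~\ref{thm:unknown}\\
&Monotone, rank $r$, $|S|\le m$&either&$\tilde\Theta(n^{-(2^r-1)/2})$&yes&Thms~\ref{thm:monalg}, \ref{thm:monhard}\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

The effect of submodular rank on maximization depends on whether the summands can cancel. For nonnegative summands with unknown orders, the optimal ratio drops once, from $1/2$ at rank one to $2\sqrt3-3$ at rank two, and further summands cost nothing. When cancellation is allowed, the optimal ratio is doubly exponentially small in the rank. In both cases, optimal or asymptotically optimal guarantees are available without computing a decomposition.

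Three questions remain. The first is the exact ratio for sign-changing summands with unknown orders at a fixed rank $r\ge2$. The second is whether nonnegative summands admit a ratio above $2\sqrt3-3$ when their orders are given. The third is whether Theorem~\ref{thm:monalg} extends to general matroid constraints with the same exponent.

\end{document}
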